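# Unless NP ⊆ P/poly, a Constraint Problem Is ASP-Complete Exactly When It Can Simulate a Two-Colored Triangular Tile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumeister and Rothe gave a parsimonious reduction from satisfiability to the Tantrix™ rotation puzzle problem. Their reduction is an ASP reduction, that is, it comes with a polynomial-time bijection between the solution sets. We determine which constraint satisfaction problems over a finite domain admit such a reduction. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, they are exactly those having an instance with precisely three solutions that read $baa$, $aba$, and $aab$ on three of its variables, for some $a\ne b$. This condition is decidable for finite constraint languages. Unless the polynomial hierarchy collapses, it is necessary even if the bijection need only be verifiable in NP. We also exhibit a language that violates the condition, although its counting, unique, and another-solution problems are all hard.

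## 1 Introduction

In a rotation puzzle, tiles with colored edges lie at fixed positions, and the player turns them until all touching edges agree. Holzer and Holzer [HH04] proved that this problem is NP-complete for the hexagonal Tantrix™ tiles. Baumeister and Rothe [BR09a] removed the surplus solutions from the subpuzzles in that proof. They thereby made the reduction parsimonious, and they concluded that the unique version of the puzzle is DP-complete under randomized reductions.

Their reduction also turns each satisfying assignment into the corresponding puzzle solution in polynomial time [BR09b]. Reductions with this property were introduced by Ueda and Nagao [UN96] and by Yato and Seta [YS03]. They are called *ASP reductions*, for "another solution problem", and a problem to which satisfiability reduces in this way is *ASP-complete*. One such reduction settles the complexity of deciding, of counting, of testing uniqueness, and of finding a further solution.

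We ask when an NP-completeness proof can be repaired in this manner. A rotation puzzle is a constraint satisfaction problem (CSP) whose variables are the edges and whose constraints are the tiles, and we answer the question for all constraint languages over finite domains. Call an instance a *triangle* if it has exactly three solutions and these show, on three of its variables, the three rotations of a color sequence $baa$ with $a\ne b$. Our main result is that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, a CSP is ASP-complete if and only if it has a triangle.

That a triangle suffices is a standard gadget argument. The new part is the converse, which assumes nothing about how the reduction is built. Under the stated assumption, every ASP reduction from satisfiability to a CSP over $d$ colors can be replaced by one that glues together copies of a single subpuzzle with at most $d^3$ variables.

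The known classifications do not answer this question. The dichotomy of Bulatov [Bul17] and Zhuk [Zhu20] concerns the existence of solutions, and the counting dichotomy [Bul13, DR13] uses Turing reductions. The Boolean domain is well understood through the work of Creignou and Hermann [CH96] on counting and of Juban [Jub99] on uniqueness. The closest work is by Lagerkvist and Nordh [LN19], who study gadgets with uniquely determined auxiliary variables. Over larger domains they give sufficient conditions for such gadgets to exist, for example that all polymorphisms are projections. Failure of a gadget construction, however, does not by itself exclude other reductions. For general NP relations, reductions that preserve solutions were studied in [AB92, FHT95]. We know of no earlier characterization of the ASP-complete CSPs beyond two colors.

Our proof has two parts. In a CSP without triangles, any sufficiently large polynomial number of solutions includes three from which a fourth is easy to compute. This follows from Natarajan's lemma [Nat89]. We then show that satisfiability cannot have this property without a collapse. For this we use the cover-free families of Kautz and Singleton [KS64], much as they are used in few-time signature schemes [PWX03], and a minimax argument of the kind Drucker [Dru15] applied to instance compression. An earlier collapse theorem in a related spirit is [HNOS96].

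Section 2 fixes the notation, and Section 3 proves the main result. Section 4 shows that any nonconstant tile with a large prime number of edges can replace the triangle, and it treats solutions up to color symmetry. Section 5 concerns the unique, counting, and another-solution versions.

## 2 Preliminaries

### 2.1 Complexity-Theoretic Notions

An instance of SAT is a Boolean circuit $C$ with AND and NOT gates, and $\mathrm{Sol}(C)$ is the set of its satisfying inputs. We write $|C|\ge2$ for the length of its encoding, which is at least its number of inputs. Using formulas instead would change nothing, because the usual translations between circuits and formulas induce bijections that are polynomial-time computable in both directions.

**Definition 2.1.** Let $B$ be an NP search problem, with solution sets $\mathrm{Sol}(I)$. A *parsimonious reduction* from SAT to $B$ is a polynomial-time function $\rho$ for which there are bijections
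$$\beta_C:\mathrm{Sol}(C)\to\mathrm{Sol}(\rho(C)).$$

1. It is an *ASP reduction* if the bijections can be chosen so that $(C,w)\mapsto\beta_C(w)$ is computable in polynomial time. If such a reduction exists, $B$ is *ASP-complete*.
2. It is *certifiable* if they can be chosen so that $\{(C,w,\beta_C(w)) : w\in\mathrm{Sol}(C)\}$ is in NP.

A reduction is certifiable as soon as either $\beta_C$ or $\beta_C^{-1}$ is computable in polynomial time.

If $\mathrm{NP}\subseteq\mathrm{P/poly}$, the polynomial hierarchy collapses to its second level [KL80]. If $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, it collapses to its third level [Yap83]. DP is the class of differences of two NP sets. A *randomized reduction* never maps a no-instance to a yes-instance, and it maps each yes-instance to a yes-instance with at least inverse polynomial probability.

**Theorem 2.2 (Valiant and Vazirani [VV86]).**

1. There is a randomized polynomial-time map $C\mapsto C'$ with the following properties. If $C$ is unsatisfiable, then so is $C'$. If $C$ is satisfiable, then $C'$ has exactly one solution with probability at least $1/\mathrm{poly}(|C|)$.
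2. Unique-SAT, the set of circuits with exactly one solution, is DP-complete under randomized reductions.

### 2.2 Constraint Problems and Tiles

Let $D$ be a finite set of $d\geq2$ *colors*. A *constraint language* $\Gamma$ is a set of relations on $D$. It may be infinite. In that case its relations are named by strings, and we assume that valid names can be recognized, and membership in a named relation tested, in polynomial time.

> **Name:** $\mathrm{CSP}(\Gamma)$.
>
> **Given:** A list of variables and a list of constraints $R(y_1,\dots,y_k)$, where $R\in\Gamma$ and the variables $y_i$ need not be distinct.
>
> **Question:** Is there a solution, that is, a map from the variables to $D$ that satisfies every constraint?

The problem $\#\mathrm{CSP}(\Gamma)$ asks for the number of solutions, and Unique-$\mathrm{CSP}(\Gamma)$ asks whether this number is one. In $\mathrm{AS}_k\text{-}\mathrm{CSP}(\Gamma)$ we are given an instance and $k$ distinct solutions, and we ask whether there is a further one.

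**Definition 2.3.** Let $p$ be prime. A *tile* with $p$ edges is a nonconstant color sequence $f:\mathbb Z_p\to D$. Its $p$ distinct orientations form the relation
$$\mathrm{Rot}(f)=\{(f(i+e))_{e\in\mathbb Z_p} : i\in\mathbb Z_p\}.$$
An instance $X$ *simulates* $f$ if it has $p$ variables, called its *edges*, such that restriction to these variables is a bijection from $\mathrm{Sol}(X)$ onto $\mathrm{Rot}(f)$. A *triangle* of $\Gamma$ is an instance of $\mathrm{CSP}(\Gamma)$ that simulates a tile $baa$ with $a\neq b$.

We impose no geometry on the instances. Our lower bounds therefore apply also to planar instances and to puzzles on a lattice. Our hardness constructions need not respect such restrictions.

## 3 Triangles Characterize ASP-Completeness

The main result is the following theorem. Sections 3.1 to 3.3 provide its ingredients, and Section 3.4 combines them.

**Theorem 3.1.** Let $\Gamma$ be a constraint language on $d$ colors.

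1. If $\Gamma$ has a triangle, then $\mathrm{CSP}(\Gamma)$ is ASP-complete, by a reduction whose bijections are polynomial-time computable in both directions.
2. If $\Gamma$ has no triangle and $\mathrm{CSP}(\Gamma)$ is ASP-complete, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
3. If $\Gamma$ has no triangle and SAT has a certifiable parsimonious reduction to $\mathrm{CSP}(\Gamma)$, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
4. If $\Gamma$ has a triangle, it has one with at most $d^3$ variables. In particular, it is decidable whether a given finite language has a triangle.

Unlike NP-completeness, this criterion is not determined by the polymorphisms of $\Gamma$, that is, by the operations preserving its relations. To see this, let
$$\mathrm{ONE}=\{100,010,001\}$$
and $D=\{0,1,2,3\}$. The languages $\{\mathrm{ONE}\times\{2,3\}\}$ and $\{\mathrm{ONE}\times\{2,3\},\mathrm{ONE}\}$ have the same polymorphisms, and the second has a triangle. The first has none, since exchanging $2$ and $3$ pairs off the solutions of every instance that has a constraint.

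### 3.1 Simulating a Circuit by Triangles

The next lemma is well known in substance. We include the short construction.

**Lemma 3.2.** From a circuit $C$ one can compute in polynomial time an instance $J_C$ of $\mathrm{CSP}(\{\mathrm{ONE}\})$ in which every variable occurs in a constraint, and whose solutions correspond bijectively to those of $C$ by restriction to the inputs of $C$. The inverse of this bijection is computable in polynomial time.

**Proof.** The constraint $\mathrm{ONE}(t,o,o)$ forces $t=1$ and $o=0$. We add the following subpuzzles.

- **BOOL.** Each input or gate $x$ receives variables $x,\bar x$ and the constraint $\mathrm{ONE}(x,\bar x,o)$.
- **NOT.** A gate $z=\neg x$ receives $\mathrm{ONE}(x,z,o)$.
- **AND.** A gate $z=x\wedge y$ receives new variables $u,v,w$ and the constraints $\mathrm{ONE}(\bar x,z,u)$, $\mathrm{ONE}(\bar y,z,v)$, and $\mathrm{ONE}(u,v,w)$.
- **TEST.** The output gate $x$ receives $\mathrm{ONE}(x,o,o)$.

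The AND constraints say that $x=z+u$, $y=z+v$, and $u+v+w=1$. If $x=0$ or $y=0$, they force $z=0$. If $x=y=1$, they force $z=1$, since otherwise $u=v=1$. In each case exactly one choice of $u,v,w$ works. So every solution of $C$ extends in exactly one way, which is found by evaluating $C$, and no other input extends. ∎

### 3.2 Closed Triples of Solutions

Let $h_1,h_2,h_3$ be distinct solutions of an instance $I$. Identify two variables whenever each $h_i$ gives them the same color, and call the resulting instance $I/(h_1,h_2,h_3)$. It has at most $d^3$ variables. Its solutions correspond to the solutions of $I$ that are constant on each class of identified variables, and these include $h_1,h_2,h_3$.

We call the triple *closed* if the quotient has no other solution. Closedness can be tested in polynomial time by trying at most $d^{d^3}$ assignments. If $I$ has exactly three solutions, they form a closed triple.

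**Lemma 3.3.** Let $H\subseteq D^n$ with $|H|>(1+d^2n)^{d^2}$. Then there are colors $a\ne b$, three coordinates, and three members of $H$ that read $baa$, $aba$, and $aab$ on these coordinates.

**Proof.** Say that $H$ *shatters* a set $Z$ of coordinates if there are two-element sets $P_y\subseteq D$, for $y\in Z$, such that each element of $\prod_{y\in Z}P_y$ is the restriction of a member of $H$. We first prove Natarajan's lemma in the following form: if $H$ shatters no set of $k+1$ coordinates, then $|H|\le(1+d^2n)^k$.

This is clear if $n=0$ or $k=0$. Otherwise let $H'$ be the projection of $H$ to the first $n-1$ coordinates. For a two-element set $P\subseteq D$, let $H_P$ consist of the members of $H'$ that extend to a member of $H$ by each of the two colors in $P$. A string with $j$ extensions lies in $\binom j2\ge j-1$ of these sets, so
$$|H|\le|H'|+\sum_P|H_P|.$$
No $H_P$ shatters $k$ coordinates. With $m=1+d^2(n-1)$, induction gives
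$$|H|\le m^k+d^2m^{k-1}\le(1+d^2n)^k.$$

Under the hypothesis of the lemma, $H$ therefore shatters $d^2+1$ coordinates. There are fewer than $d^2/2$ two-element sets of colors, so three of these coordinates have the same set $\{a,b\}$. All eight patterns over $\{a,b\}$ occur on them. ∎

**Lemma 3.4.** Suppose that $\Gamma$ has no triangle. If an instance with $n$ variables has more than $(1+d^2n)^{d^2}$ solutions, then some triple of distinct solutions is not closed.

**Proof.** Take the three solutions given by Lemma 3.3. If they were closed, their quotient would be a triangle. ∎

### 3.3 Testing Triples of Satisfying Assignments

We now show that satisfiability is unlikely to admit any test that behaves like closedness. The next lemma does not mention constraint languages.

**Lemma 3.5.** Let $c$ be a positive integer. Let $K$ be a set such that the following hold for every circuit $C$.

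- **(a)** If $C$ has exactly three solutions, then $(C,w_1,w_2,w_3)\in K$ for every ordering $w_1,w_2,w_3$ of them.
- **(b)** If $C$ has more than $|C|^c$ solutions, then $(C,w_1,w_2,w_3)\notin K$ for some three distinct solutions $w_1,w_2,w_3$.

If $K\in\mathrm P$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$. If $K\in\mathrm{NP}$, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

**Proof.** For a length $\ell$, let $Y$ be the set of circuits of length $\ell$ with exactly one solution, and let $N$ be the set of those with no solution. We first show how to accept all of $N$ and none of $Y$ with polynomial advice. We may assume that both sets are nonempty, and we may ignore finitely many lengths. Regard each circuit of length $\ell$ as having exactly $\ell$ inputs, where any added inputs are required to be zero.

*Step 1: Combining many circuits.* Choose a prime $q$ with $\ell\le q\le2\ell$, and let $1\le r\le q$. An *array* $\Psi$ assigns a circuit $\psi_z$ of length $\ell$ to each position $z\in\mathbb F_q^2$.

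Define a circuit $C_\Psi$ whose input consists of a polynomial $g$ over $\mathbb F_q$ of degree less than $r$ and of strings $u_x\in\{0,1\}^\ell$ for $x\in\mathbb F_q$. The polynomial is given by its $r$ coefficients in binary, and invalid codes are rejected. The circuit accepts exactly when
$$\psi_{(x,g(x))}(u_x)=1\qquad\text{for all }x\in\mathbb F_q.$$
Since $r,\ell\le q$, it can be written down in time $q^{c_0}$, where the integer $c_0$ is **independent of $r$**. We now fix $r=cc_0+1$ and consider only lengths $\ell\ge3r$.

Let $\tau=(g_1,g_2,g_3)$ be a triple of distinct polynomials of degree less than $r$, and let $U_\tau\subseteq\mathbb F_q^2$ be the union of their graphs. If $\psi_z\in Y$ for all $z\in U_\tau$, then each $g_i$ extends to exactly one solution $w_i$ of $C_\Psi$. In this situation we say that $\Psi$ *passes* $\tau$ if $(C_\Psi,w_1,w_2,w_3)\in K$. We need two facts.

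**(i)** *If $\psi_z\in Y$ for $z\in U_\tau$ and $\psi_z\in N$ for all other $z$, then $\Psi$ passes $\tau$.*

The graph of any fourth polynomial meets $U_\tau$ in at most $3(r-1)<q$ points, so it contains a position with an unsatisfiable circuit. Hence $C_\Psi$ has exactly three solutions, and (a) applies.

**(ii)** *If $\psi_z\in Y$ for all $z$, then $\Psi$ fails some $\tau$.*

In this case $C_\Psi$ has exactly one solution for each polynomial. Their number is $q^r>|C_\Psi|^c$, and (b) applies.

*Step 2: Distinguishing two distributions.* A *test* $t$ consists of

- a triple $\tau$ and a position $z\notin U_\tau$,
- a circuit of length $\ell$ for every position other than $z$, where the circuits on $U_\tau$ belong to $Y$, and
- the unique solutions of the circuits on $U_\tau$.

For a circuit $\psi$ of length $\ell$, let $t(\psi)=1$ if the array obtained by putting $\psi$ at $z$ passes $\tau$, and let $t(\psi)=0$ otherwise. A test has polynomial size. The tuple $(C_\Psi,w_1,w_2,w_3)$ can be computed from $t$ and $\psi$ in polynomial time, because no solution of $\psi$ is needed. Thus, given $t$, the condition $t(\psi)=1$ is a P predicate if $K\in\mathrm P$, and an NP predicate if $K\in\mathrm{NP}$.

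Put $\varepsilon=q^{-3r-2}$. We claim that for all distributions $\mu$ on $Y$ and $\nu$ on $N$ there is a test $t$ with
$$\mathbb E_{\psi\sim\nu}\,t(\psi)-\mathbb E_{\psi\sim\mu}\,t(\psi)\ge\varepsilon.\tag{1}$$

Number the positions $z_1,\dots,z_{q^2}$. For $0\le j\le q^2$, consider the following experiment. Choose $\tau$ uniformly at random. Then fill the positions independently, drawing the circuit at $z_i$ from $\nu$ if $i\le j$ and $z_i\notin U_\tau$, and from $\mu$ otherwise. Let $P_j$ be the probability that the array passes $\tau$.

For $j=0$ the array is independent of $\tau$. There are at most $q^{3r}$ triples, so (ii) gives $P_0\le1-q^{-3r}$. By (i), $P_{q^2}=1$. Hence $P_j-P_{j-1}\ge\varepsilon$ for some $j$.

These two experiments differ only at $z_j$. By averaging, we can fix $\tau$ and the circuits at all other positions so that the difference is still at least $\varepsilon$. The difference would be zero if $z_j\in U_\tau$, so $z_j\notin U_\tau$. The fixed data, together with the solutions of the circuits on $U_\tau$, form a test satisfying (1).

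*Step 3: Distinguishing all circuits.* Consider the finite zero-sum game in which one player picks a test $t$, the other picks $(\psi,\psi')\in Y\times N$, and the first player receives $t(\psi')-t(\psi)$. The expected payoff against a mixed strategy of the second player depends only on its two marginals. By (1) and the minimax theorem, there is a distribution on tests such that $\alpha(\psi)=\Pr_t[t(\psi)=1]$ satisfies
$$\alpha(\psi')-\alpha(\psi)\ge\varepsilon\qquad\text{for all }\psi\in Y,\ \psi'\in N.$$

Draw $O(\ell/\varepsilon^2)$ tests independently from this distribution. By Hoeffding's inequality and a union bound over at most $2^\ell$ circuits, some such list estimates every $\alpha(\psi)$ to within $\varepsilon/3$. So there is an integer $\theta$ such that each circuit in $N$ is accepted by at least $\theta$ tests on the list, and each circuit in $Y$ by fewer than $\theta$.

Since $r$ is constant, the list has polynomial size. Take it and $\theta$ as advice. We obtain a set $A$ that contains every unsatisfiable circuit and no circuit with exactly one solution. If $K\in\mathrm P$, then $A\in\mathrm{P/poly}$. If $K\in\mathrm{NP}$, then $A\in\mathrm{NP/poly}$, since it suffices to guess $\theta$ accepting tests and their certificates.

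*Step 4: Removing uniqueness.* Apply the map of Theorem 2.2(1) polynomially many times to a circuit $C$. With enough repetitions, a satisfiable $C$ fails to produce a uniquely satisfiable circuit with probability less than $2^{-|C|}$. Hence one choice of random bits works for all circuits of a given length, and we add it to the advice.

Now $C$ is unsatisfiable if and only if all circuits produced from it lie in $A$. This puts coNP into P/poly in the first case and into NP/poly in the second. As P/poly is closed under complement, both assertions follow. ∎

### 3.4 Proof of Theorem 3.1

For part 1, let $X$ be a triangle, and read its edge colors $a$ and $b$ as $0$ and $1$. Replace each constraint of the instance $J_C$ from Lemma 3.2 by a fresh copy of $X$, identifying the edges of the copy with the variables of the constraint. An assignment to these variables extends to the copy exactly when it lies in ONE, and then it extends uniquely. Together with Lemma 3.2, this gives the required reduction and bijections.

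For parts 2 and 3, suppose that $\Gamma$ has no triangle, and let $\rho$ be a parsimonious reduction with bijections $\beta_C$ of the respective kind. Let $K$ consist of all $(C,w_1,w_2,w_3)$ such that the $w_i$ are distinct solutions of $C$ and
$$\bigl(\beta_C(w_1),\beta_C(w_2),\beta_C(w_3)\bigr)$$
is a closed triple of $\rho(C)$.

Condition (a) of Lemma 3.5 holds because $\rho$ is parsimonious. The number $n$ of variables of $\rho(C)$ is polynomial in $|C|$, so $(1+d^2n)^{d^2}\le|C|^c$ for some constant $c$. Condition (b) thus follows from Lemma 3.4. For an ASP reduction we can compute the three images, so $K\in\mathrm P$. For a certifiable reduction we can guess and verify them, so $K\in\mathrm{NP}$. Lemma 3.5 gives both conclusions.

For part 4, the quotient of a triangle by its three solutions is again a triangle, and it has at most $d^3$ variables. A finite language has only finitely many instances on $d^3$ variables, up to repeated constraints, and we can inspect them all. ∎

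## 4 Other Tiles and Symmetric Colors

### 4.1 Every Large Prime Tile Can Replace the Triangle

Not every tile is as good as $baa$. For example, consider the language whose only relation consists of the orientations of $abc$. Its solutions come in groups of three that differ at every variable, so it has no triangle. For tiles with a large prime number of edges, however, the color sequence is irrelevant. The next theorem needs no complexity assumption.

**Theorem 4.1.** Let $p>4^d$ be prime. Then $\Gamma$ has a triangle if and only if some instance of $\mathrm{CSP}(\Gamma)$ simulates a tile with $p$ edges.

The proof uses the behavior of maximal correlation under products, due to Witsenhausen [Wit75]. Spectral arguments of this type were applied to colorings of product graphs in [ADFS04].

**Proof.** Given a triangle, apply the construction for Theorem 3.1(1) to a circuit with $p$ inputs that accepts exactly the strings containing a single $1$. The result simulates $ba^{p-1}$.

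Conversely, suppose that $X$ simulates a tile $f$ with $p$ edges, and let $E$ be the set of colors used by $f$. Form the usual indicator instance $J$. Its variable set is $E^3$, and for each $\mathbf i=(i_1,i_2,i_3)\in\mathbb Z_p^3$ it imposes $\mathrm{Rot}(f)$ on the sequence of variables
$$\bigl(f(i_1+e),f(i_2+e),f(i_3+e)\bigr),\qquad e\in\mathbb Z_p.$$
The three coordinate projections are solutions of $J$. For distinct $a,b\in E$, they read $baa$, $aba$, and $aab$ on the variables $(b,a,a)$, $(a,b,a)$, and $(a,a,b)$. We show that $J$ has no other solution. Replacing its constraints by copies of $X$ then yields a triangle.

Every variable occurs in a constraint, so a solution is a map $h:E^3\to E$. For each $\mathbf i$ there is a $\gamma(\mathbf i)\in\mathbb Z_p$ with
$$h\bigl(f(i_1+e),f(i_2+e),f(i_3+e)\bigr)=f(\gamma(\mathbf i)+e)\qquad\text{for all }e.\tag{2}$$
The map $\pi(u)=h(u,u,u)$ satisfies $\pi(f(e))=f(\gamma(\mathbf 0)+e)$, so $\pi^p$ is the identity. Since $p>|E|$ is prime, $\pi$ itself is the identity.

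*Choosing two edges.* A nonempty proper subset of $\mathbb Z_p$ is not invariant under any nonzero translation. So for $A,B\subseteq E$ with $A$ nonempty and proper, at most one $s$ satisfies $f^{-1}(A)+s=f^{-1}(B)$. As $p>4^d$, we can choose an $s$ that satisfies none of these equations.

Let $(U,V)=(f(j),f(j+s))$ for a uniformly random $j\in\mathbb Z_p$. Both $U$ and $V$ have the same distribution, with full support on $E$, and we use the corresponding $L^2$ norm. For $\varphi:E\to\mathbb R$, put
$$(T\varphi)(v)=\mathbb E[\varphi(U)\mid V=v].$$
The operator $T$ fixes constants and preserves means. Let $\lambda\le1$ be its norm on the functions of mean zero.

If $\lambda=1$, then some nonconstant $\varphi(U)$ is a function of $V$. A level set $A$ of $\varphi$ then gives an equation that we excluded. If $\lambda=0$, then $U$ and $V$ are independent. For a color $a$ occurring $m$ times in $f$, with $0<m<p$, this gives $\Pr[U=V=a]=m^2/p^2$, which is not a multiple of $1/p$. Hence $0<\lambda<1$.

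Let $\Phi$ be the set of mean-zero functions $\varphi$ with $\|T\varphi\|=\lambda\|\varphi\|$. Fix a nonzero $\varphi\in\Phi$ that takes the least possible number $k\ge2$ of values.

*Passing to three copies.* Let $(U_n,V_n)$, for $n=1,2,3$, be independent copies of $(U,V)$, and write $\mathbf U=(U_1,U_2,U_3)$ and $\mathbf V=(V_1,V_2,V_3)$. Choose $\mathbf i$ and $e$ uniformly and independently, and apply (2) at $e$ and at $e+s$. This shows that $(h(\mathbf U),h(\mathbf V))$ has the same distribution as $(U,V)$. Thus $F=\varphi\circ h$ has mean zero, and
$$\|T^{\otimes3}F\|=\bigl\|\mathbb E[F(\mathbf U)\mid\mathbf V]\bigr\|\ge\bigl\|\mathbb E[F(\mathbf U)\mid h(\mathbf V)]\bigr\|=\lambda\|F\|.\tag{3}$$

Split the functions of each coordinate into the constants and the functions of mean zero. This gives an orthogonal decomposition $F=\sum_{S\subseteq\{1,2,3\}}F_S$, where $S$ lists the mean-zero factors, and $F_\emptyset=0$. The operator $T^{\otimes3}$ respects this decomposition and has norm $\lambda^{|S|}$ on the part indexed by $S$. Since $0<\lambda<1$, inequality (3) forces
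$$F(u_1,u_2,u_3)=\varphi_1(u_1)+\varphi_2(u_2)+\varphi_3(u_3)\qquad\text{with all }\varphi_n\in\Phi.$$

If two summands were nonzero, $F$ would take at least $2k-1>k$ values, whereas $\varphi\circ h$ takes at most $k$. So $F=\varphi_n(u_n)$ for a single $n$, and $h(u,u,u)=u$ gives $\varphi_n=\varphi$. By (2),
$$\varphi(f(\gamma(\mathbf i)+e))=\varphi(f(i_n+e))\qquad\text{for all }e.$$
The nonconstant function $\varphi\circ f$ has no nonzero period, so $\gamma(\mathbf i)=i_n$. Hence $h$ is the $n$th projection. ∎

### 4.2 Solutions up to Color Symmetry

For problems such as graph coloring it is natural to count solutions up to renaming the colors, as in Barbanchon's reduction [Bar04]. Our criterion extends to this setting.

Let $G$ be a group of permutations of $D$ that preserve all relations of $\Gamma$. A *certifiable reduction modulo $G$* is a polynomial-time map $\rho$ with bijections $\beta_C$ from $\mathrm{Sol}(C)$ to the set of $G$-orbits on $\mathrm{Sol}(\rho(C))$, such that $\{(C,w,h):h\in\beta_C(w)\}$ is in NP.

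A *$G$-triangle* is an instance with solutions $h_1,h_2,h_3$ such that

1. they read $baa$, $aba$, and $aab$ on three variables, for some $a\ne b$,
2. every solution has the form $g\circ h_i$ with $g\in G$, and
3. every color used by some $h_i$ occurs on the *frame*, the set of variables on which $h_1,h_2,h_3$ agree.

**Theorem 4.2.** If $\Gamma$ has a $G$-triangle, then SAT has a certifiable reduction modulo $G$ to $\mathrm{CSP}(\Gamma)$. The converse holds unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

**Proof.** Replace the constraints of $J_C$ by copies of the $G$-triangle, and let all copies share one frame. Call a solution *normal* if it restricts to one of $h_1,h_2,h_3$ on every copy. The normal solutions correspond to those of $J_C$.

An arbitrary solution restricts to some $g\circ h_i$ on each copy. The permutations $g$ that occur agree on the colors of the frame, so by condition 3 we may use the same $g$ for all copies. Thus every orbit contains a normal solution. A permutation that maps one normal solution to another fixes the colors of the frame, so the two solutions are equal. This gives the required bijection, and it is computable in polynomial time.

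For the converse, suppose that there is a reduction but no $G$-triangle. Call three distinct orbits *closed* if, for every choice of representatives $h_1,h_2,h_3$, all solutions of the quotient by these representatives lie in the three orbits. This can be tested in polynomial time. Define $K$ as in Section 3.4, with orbits in place of solutions. Then $K\in\mathrm{NP}$, and condition (a) of Lemma 3.5 holds.

For condition (b), consider an instance with $n$ variables and more than $(n+1)^d(1+d^2n)^{d^2}$ orbits. Choose a representative of each orbit. For each color, record the first variable at which the representative uses it, or record that it is unused. There are at most $(n+1)^d$ records, so more than $(1+d^2n)^{d^2}$ representatives have the same record.

By Lemma 3.3, three of these representatives satisfy condition 1, and their common record gives condition 3. Both conditions pass to the quotient. As the quotient is not a $G$-triangle, it violates condition 2, and so the three orbits are not closed. Lemma 3.5 now applies. ∎

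## 5 The Unique Problem Can Be DP-Complete without a Triangle

A triangle yields the analogs of the results in [BR09a, BR09b] on counting, uniqueness, and further solutions. We close by showing that these three kinds of hardness can all hold without a triangle. In particular, the obstruction in Theorem 3.1 need not show up as the easiness of one of these problems.

**Theorem 5.1.** Consider the following three properties of a language $\Gamma$.

- Unique-$\mathrm{CSP}(\Gamma)$ is DP-complete under randomized reductions.
- $\#\mathrm{CSP}(\Gamma)$ is #P-complete under Turing reductions.
- $\mathrm{AS}_k\text{-}\mathrm{CSP}(\Gamma)$ is NP-complete for every $k\ge0$.

Then the following hold.

1. Every language with a triangle has all three properties.
2. Some finite language $\Delta$ on six colors has all three properties but no triangle. Hence SAT has no certifiable parsimonious reduction to $\mathrm{CSP}(\Delta)$ unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

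**Proof.** Membership in DP, #P, and NP is immediate. For part 1, the reduction of Theorem 3.1(1) reduces Unique-SAT and #SAT to the first two problems. For the third, modify a given circuit so that it has $k$ additional known solutions, and map these solutions along with the circuit.

For part 2, let $D=\{\bot,\top\}\cup\{0,1\}^2$. Give $\bot$ *level* $0$, each pair level $1$, and $\top$ level $2$. The language $\Delta$ consists of the following relations.

- $R$ contains $(\bot,\bot,\bot)$, $(\top,\top,\top)$, and the triples of pairs whose first components lie in ONE and whose second components lie in ONE.
- $L(x,y)$ holds if $x$ and $y$ have the same level.
- $S(x,y)$ holds if their levels are $(2,2)$, $(2,1)$, $(1,0)$, or $(0,0)$.
- The two unary relations are $D\setminus\{\bot\}$ and $D\setminus\{\top\}$.

*Hardness.* Take nonempty instances $J_1,\dots,J_m$ of $\mathrm{CSP}(\{\mathrm{ONE}\})$ on disjoint sets of variables. Replace ONE by $R$, and use $L$ to put all variables of each $J_i$ on a common level. Impose $S$ from a variable of $J_i$ to a variable of $J_{i+1}$, for each $i<m$. Finally, forbid $\bot$ in $J_1$ and $\top$ in $J_m$.

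The possible sequences of levels are exactly $2,\dots,2,1,0,\dots,0$. The instance on level $1$ carries an ordered pair of its solutions. So the total number of solutions is
$$\sum_{i=1}^m|\mathrm{Sol}(J_i)|^2.$$
Taking $m=1$ and $J_1=J_C$ gives $|\mathrm{Sol}(C)|^2$ solutions, which proves the first two properties. For the third, take $k$ copies of the uniquely solvable instance $\mathrm{ONE}(t,o,o)$, followed by $J_C$.

*There is no triangle.* Let $\sigma$ exchange the two components of each pair and fix $\bot$ and $\top$. Define $u*v$ to be the argument of lower level if the levels differ. For pairs put $(u_1,u_2)*(v_1,v_2)=(u_1,v_2)$, and put $\bot*\bot=\bot$ and $\top*\top=\top$.

Clearly $\sigma$ preserves every relation of $\Delta$. The level of $u*v$ is the minimum of the two levels, so $*$ preserves $L$ and the unary relations. It preserves $S$ because the four allowed pairs of levels form a chain. It preserves $R$ because it either returns one of the two triples or combines the first components of one with the second components of the other.

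If $\Delta$ had a triangle, the set $\{baa,aba,aab\}$ would therefore be preserved by $\sigma$ and $*$. Suppose first that $a$ and $b$ have different levels. Then $baa*aba$ is $aaa$ or $bba$, a contradiction. Otherwise both $a$ and $b$ are pairs. The last two entries of $\sigma(baa)$ are equal, so $\sigma(baa)=baa$. Hence $\{a,b\}=\{(0,0),(1,1)\}$. But then $a*b\notin\{a,b\}$, again a contradiction. ∎

Two questions remain open. We do not know whether a triangle is still necessary, under a standard assumption, for parsimonious reductions whose bijections cannot be certified. Nor do we have a characterization of the languages whose unique problem is DP-complete under randomized reductions.
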